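\documentclass[oneside,reqno,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Distributed best approximation: A $1/k$ barrier]{A $1/k$ barrier for
stable linear algorithms for best approximation on large time-varying graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{68W15, 68Q17, 90C25, 90C60}
\keywords{Distributed optimization, level sets, Haugazeau's algorithm,
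time-varying graphs, lower bounds}

\begin{abstract}
Each of $n$ nodes holds a level set of a Lipschitz convex function, and the
nodes seek the projection of a point onto the intersection, to normalized
squared error $\eps$. Lagrange multipliers are assumed to exist. The graph
changes with time, and information can cross it in any $D$ rounds. A distributed
form of Haugazeau's algorithm needs $O(D/\eps)$ rounds. We show that the exponent
of $\eps$ is optimal, even with exact projections, among deterministic algorithms
that broadcast a bounded number of linear combinations of their vectors to
unknown receivers and are stable, meaning that they tolerate relative errors of
size a fixed power of $\eps$. For every $\gamma>0$, they need
$D\eps^{-1+\gamma}$ rounds once $\eps$ is small, $n\geq\eps^{-2}$ and $D$ exceeds
a constant. On a fixed undirected graph, exact projections give
$O(D/\sqrt{\eps})$ rounds up to logarithmic factors. If only nonnegative
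combinations of cuts are formed and $D$ is at least of order $\log(1/\eps)$, the
barrier holds in exact arithmetic, to within one logarithm.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $V=\{1,\dots,n\}$ be the nodes of a network, and let $\bar x$ be a point of a
finite dimensional Hilbert space $X$ that is known to all of them. Node $i$ holds
a convex function $g_i:X\to\R$. We study the best approximation problem
\begin{equation}\label{eq:primal}
\min_{x\in X}\ \tfrac12\|x-\bar x\|^2\quad\text{s.t.}\quad
x\in C_i:=\{y:g_i(y)\leq0\}\text{ for all }i\in V.
\end{equation}
The algorithms of Dykstra \cite{Dyk83} and Haugazeau \cite{Hau68} solve
\eqref{eq:primal} by projecting onto the sets $C_i$. Versions that only project
onto halfspaces containing $C_i$, such as the cuts obtained by linearizing $g_i$,
were given in \cite{BCRZ03,Com00,Pan15}. The cutting-plane consensus algorithm
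\cite{BNA14} passes such cuts between the nodes of a network.

Pang \cite{Pan18a} turned Dykstra's algorithm into a deterministic distributed
algorithm for time-varying graphs, and in \cite{Pan18b} allowed the nodes to use
cuts in place of projections. The rates proved there for the dual objective value
are $O(1/k)$ for a single set and, when the dual iterates are bounded,
$O(1/k^{1/3})$ for a network. This leads one to ask what the best possible rate on
a time-varying graph is, and how much is lost by using cuts.

The existing theory suggests that the answer should be $O(1/k^2)$ after $k$ rounds
of communication. For sums of Lipschitz convex functions with a quadratic
regularizer, the optimal number of rounds to reach accuracy $\eps$ is
proportional to $1/\sqrt\eps$ on fixed and on time-varying graphs alike
\cite{AS15,SBB18,KBGF24}. Time variation only changes the factor in front, from
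$\sqrt\chi$ to $\chi$, where $\chi$ is the condition number of the gossip
matrices. For a maximum of functions, as arises in \eqref{eq:primal}, the order
$1/\sqrt\eps$ is attained on a star \cite{LZ22}. The lower bounds for time-varying
graphs in \cite{KGGR21,KBGF24} (see also \cite{YK26}) are built from graphs that
information is slow to cross. They leave open whether time variation does any
harm when the crossing time is held fixed.

In distributed computing, the model in which a node broadcasts without knowing who
will hear it was studied in \cite{KLO10}. Lower bounds for spreading many tokens
are known there for algorithms that forward tokens unchanged \cite{KLO10,DPR13},
and linear combinations can beat such bounds \cite{HK11}. Lower bounds for
aggregating numbers in directed networks of small diameter are in \cite{KO11};
these rest on a limit on the number of bits in a message.

\subsection{Contributions of this paper}

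We show that on large networks, time variation changes the exponent of $\eps$.
Suppose the $g_i$ are Lipschitz, \eqref{eq:primal} has Lagrange multipliers, and
information can get from any node to any other in every $D$ consecutive rounds. We
consider deterministic algorithms in which a node broadcasts, to receivers it does
not know in advance, a bounded number of linear combinations of the vectors it
holds. Memory, local computation and scalar side information are unlimited. We ask
only that the algorithm tolerate relative errors of size $\eps^{A}$ in the vectors
delivered, where $A$ is an arbitrarily large constant.

Our main result (Theorems \ref{thm:main} and \ref{thm:lower}) is that for every
$\gamma>0$, such an algorithm needs $D\eps^{-1+\gamma}$ rounds in the worst case,
provided $\eps$ is small, $n\geq\eps^{-2}$, and $D$ exceeds a constant depending
on $A$ and $\gamma$. The graphs are undirected and the sets are halfspaces known
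to their owners, so this is not the usual lower bound on subgradient evaluations.
We know of no earlier result of this kind. The main step is Lemma \ref{lem:hide}:
whatever linear combinations the nodes choose, a few layers of nodes can be
connected so that one of $q$ inputs reaches the last layer with a weight below any
prescribed power of $1/q$.

Two upper bounds, both obtained with known techniques, place this result. A
distributed version of the one-set algorithm of \cite{Pan18b} takes $O(D/\eps)$
rounds using only cuts. On a fixed undirected graph, exact projections reduce this
to $O(D/\sqrt\eps)$, up to logarithmic factors. So in the setting above, the
$O(1/k)$ rate of the one-set algorithm has the optimal exponent on time-varying
graphs, and exact projections do not improve that exponent.

Finally, for deterministic algorithms that only form nonnegative combinations of
cuts, no errors are needed. If messages have a bounded number of vectors,
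$n\geq\eps^{-2}$ and $D$ is at least of order $\log(1/\eps)$, then these
algorithms take $\Omega(D/(\eps\log(1/\eps)))$ rounds (Theorem \ref{thm:cone}).

\subsection{Notation}

We translate $X$ so that $\bar x=0$, and write $x^*$ for the solution of
\eqref{eq:primal}. The projection onto a closed convex set $C$ is $P_C$. In $\R^m$,
the standard basis is $e_1,\dots,e_m$, the vector of ones is $\mathbf 1$, and
$\R^I$ is the span of $\{e_i\}_{i\in I}$. The operator and Frobenius norms of a
matrix are $\|\cdot\|$ and $\|\cdot\|_F$. All projectors are orthogonal.

\section{Preliminaries}

In this section, we fix the model and state the main theorem. Let
$g(x):=\max\{0,g_1(x),\dots,g_n(x)\}$.

\begin{assumption}\label{assu:main}
Each $g_i$ is convex and $1$-Lipschitz, problem \eqref{eq:primal} is feasible, and
$\Lambda>0$ satisfies
\begin{equation}\label{eq:penalty}
\tfrac12\|x^*\|^2\leq\tfrac12\|x\|^2+\Lambda g(x)\quad\text{for all }x\in X.
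\end{equation}
\end{assumption}

If Lagrange multipliers exist, as they do under Slater's condition, then any
positive upper bound on their sum can serve as $\Lambda$. Since $x^*$ minimizes
the right side of \eqref{eq:penalty}, we have $\|x^*\|\leq\Lambda$. We call $x$ an
\emph{$\eps$-solution} if $\|x-x^*\|^2\leq\eps\Lambda^2$.

\begin{defn}\label{def:network}
(Time-varying graphs) Let $G_1,G_2,\dots$ be directed graphs on $V$. An undirected
edge counts as two opposite directed edges. In round $t$, every node composes one
message, which is then delivered to its out-neighbors in $G_t$. A \emph{journey}
is a path, possibly empty, whose successive edges are present in strictly
increasing rounds. The sequence has \emph{flooding time at most $D$} if every $D$
consecutive rounds contain a journey from each node to each other node.
\end{defn}

A fixed graph has flooding time equal to its diameter. The next definition is the
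usual linear span model \cite{AS15,SBB18,KBGF24}, with a limit on the number of
vectors in a message and with rounding errors.

\begin{defn}\label{def:linear}
(Linear algorithms) A message consists of at most $b$ vectors of $X$ and an
arbitrary header. Headers are delivered exactly. At \emph{error level $\delta$}, a
vector $w$ may be delivered as any $w'$ with $\|w'-w\|\leq\delta\|w\|$.

Let $L_u$ be the span of the vectors that node $u$ has received so far, all
subgradients of $g_u$, and all normal vectors of $C_u$. In a \emph{linear
algorithm}, the message and the current estimate of node $u$ are deterministic
functions of $u$, its data, the round number and what it has received in earlier
rounds. The estimate and the vectors of the message must lie in $L_u$.
\end{defn}

Projections, cuts, Dykstra's corrections, momentum and linear network coding over
$\R$ are all allowed. The nodes may know $n$, $D$, $\Lambda$ and $\eps$. They learn
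about the graphs only through the messages they receive.

\begin{thm}\label{thm:main}
Fix an integer $b\geq1$, and numbers $A\geq4$ and $\gamma\in(0,1)$. There are $D_0$
and $\eps_0>0$ such that the following hold at error level $\delta=\eps^A$ whenever
$0<\eps<\eps_0$, $D_0\leq D\leq1/\eps$ and $\eps^{-2}\leq n\leq\eps^{-3}$.
\begin{enumerate}
\item Under Assumption \ref{assu:main}, Algorithm \ref{alg:haug}, which uses only
cuts, gives every node an $\eps$-solution in $O(D/\eps)$ rounds on every sequence
of graphs with flooding time at most $D$.
\item Under Assumption \ref{assu:main}, a linear algorithm that uses exact
projections gives every node an $\eps$-solution in
$O(D\eps^{-1/2}\log^{3/2}(1/\eps))$ rounds on every fixed undirected graph of
diameter at most $D$.
\item There is a problem satisfying Assumption \ref{assu:main} and Slater's
condition with the following property. For every linear algorithm, there are a
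sequence of undirected graphs with flooding time at most $D$ and a choice of
errors such that no estimate in the first $D\eps^{-1+\gamma}$ rounds is an
$\eps$-solution.
\end{enumerate}
The messages in (1) and (2) consist of one vector and $O(1)$ numbers.
\end{thm}

The three parts are proved, for wider ranges of the parameters, in the next three
sections.

\begin{rem}
(Scope of the lower bound) Part (3) rules out faster rates that are uniform in $n$.
It says nothing about $\eps\to0$ with $n$ fixed, where one can afford to send all
$n$ vectors to all nodes. It also does not cover nonlinear encodings such as
arithmetic in finite fields, randomized algorithms facing graphs fixed in advance,
or the case $\delta=0$. Section \ref{sec:cone} treats $\delta=0$ for a smaller
class of algorithms.
\end{rem}

\section{A distributed Haugazeau's algorithm}

In this section, we run the one-set algorithm of \cite{Pan18b} on $\max_ig_i$. The
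node that takes the next step is elected by computing a maximum, as in the
distributed Frank--Wolfe algorithm of \cite{BLG15}.

For an affine function $a(y)=c-\langle x,y\rangle$, define the dual value
$v(a):=\min_y[\frac12\|y\|^2+a(y)]=c-\frac12\|x\|^2$. Then
\begin{equation}\label{eq:square}
\tfrac12\|y\|^2+a(y)=v(a)+\tfrac12\|y-x\|^2\quad\text{for all }y\in X.
\end{equation}

\begin{alg}\label{alg:haug}
One node, the leader, stores $a_k(y)=c_k-\langle x_k,y\rangle$. Start with $a_0=0$
and with node $1$ as the leader. For $k=0,1,\dots$:
\begin{enumerate}
\item[01] ($D$ rounds) The leader broadcasts $x_k$, with $c_k$ in the header. Every
other node keeps and rebroadcasts the first copy it receives. The copy $x_{k,i}$
held by node $i$ becomes its estimate.
\item[02] ($D$ rounds) Each node forms the pair $(g_i(x_{k,i}),i)$ and repeatedly
broadcasts the lexicographically largest pair it knows. The owner $u$ of the
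largest pair becomes the leader.
\item[03] The leader sets $\tilde x=x_{k,u}$, takes $s\in\partial g_u(\tilde x)$,
and forms
\[
\tilde a(y)=c_k-\langle\tilde x,y\rangle,\qquad
\ell(y)=g_u(\tilde x)+\langle s,y-\tilde x\rangle.
\]
\item[04] It sets $a_{k+1}=\alpha\tilde a+\beta\ell$, where $\alpha\in[0,1]$ and
$\beta\geq0$ maximize $v(\alpha\tilde a+\beta\ell)$.
\end{enumerate}
\end{alg}

The objective in line 04 is a concave quadratic. It is bounded above on the
feasible polyhedron because $\ell(x^*)\leq0$, so the maximum is attained. Without
the bound $\alpha\leq1$, line 04 is the dual of Haugazeau's projection onto
$\{\tilde a\leq0\}\cap\{\ell\leq0\}$. The bound keeps old errors from being
amplified.

\begin{prop}\label{prop:haug}
Suppose Assumption \ref{assu:main} holds and the flooding time is at most $D$. If
$K\geq1$ and $6KD\delta\leq1$, then the estimates after $(2K+1)D$ rounds of
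Algorithm \ref{alg:haug} satisfy
\[
\|x_{K,i}-x^*\|^2\leq200\Lambda^2\big(\tfrac1K+KD\delta\big)
\quad\text{for all }i\in V.
\]
\end{prop}

\begin{proof}
Let $\eta=2D\delta$, so that $K\eta\leq1/3$. A copy goes through at most $D$
deliveries, and $(1+\delta)^D-1\leq\eta$. Hence $\|x_{k,i}-x_k\|\leq\eta\|x_k\|$.
Let $\Delta_k=\frac12\|x^*\|^2-v(a_k)$. Putting $y=x^*$ in \eqref{eq:square} gives
\begin{equation}\label{eq:dist-gap}
\tfrac12\|x_k-x^*\|^2=\Delta_k+a_k(x^*).
\end{equation}
We first show by induction that
\begin{equation}\label{eq:bounded}
a_k(x^*)\leq3k\eta\Lambda^2\quad\text{and}\quad\|x_k\|\leq3\Lambda
\quad\text{for }0\leq k\leq K.
\end{equation}
The choice $\alpha=\beta=0$ shows that $v(a_k)\geq0$, so $\Delta_k\leq\Lambda^2/2$.
By \eqref{eq:dist-gap}, the first bound then gives $\|x_k-x^*\|^2\leq3\Lambda^2$,
which implies the second. The two bounds together give
$\tilde a(x^*)\leq3(k+1)\eta\Lambda^2$. Since $\alpha\in[0,1]$ and
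$\ell(x^*)\leq0$, the first bound holds for $k+1$.

Now let $k<K$. By \eqref{eq:bounded}, we have $\|\tilde x\|\leq4\Lambda$ and
$v(\tilde a)\geq v(a_k)-11\eta\Lambda^2$, and any two copies of $x_k$ are within
$6\eta\Lambda$ of each other. Let $\ell^+=\ell$ if $g_u(\tilde x)>0$, and
$\ell^+=0$ otherwise. The choice of $u$ gives
$\ell^+(\tilde x)\geq g(\tilde x)-6\eta\Lambda$. For $\theta\in[0,1]$, the function
$(1-\theta)\tilde a+\theta\Lambda\ell^+$ is a candidate in line 04, and its gradient
is within $5\theta\Lambda$ of that of $\tilde a$. Putting $y=\tilde x$ in
\eqref{eq:square}, we get
\begin{align*}
v(a_{k+1})&\geq(1-\theta)v(\tilde a)
+\theta\big[\tfrac12\|\tilde x\|^2+\Lambda\ell^+(\tilde x)\big]
-\tfrac{25}2\theta^2\Lambda^2\\
&\overset{\eqref{eq:penalty}}{\geq}(1-\theta)v(a_k)+\tfrac\theta2\|x^*\|^2
-11\eta\Lambda^2-\tfrac{25}2\theta^2\Lambda^2.
\end{align*}
Taking $\theta=2/(k+2)$, induction gives
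$\Delta_k\leq50\Lambda^2/(k+2)+11k\eta\Lambda^2$ for $k\leq K$. Then
\eqref{eq:dist-gap} and \eqref{eq:bounded} give
$\|x_K-x^*\|^2\leq(100/K+28K\eta)\Lambda^2$. The result follows from
$\|x_{K,i}-x^*\|^2\leq2\|x_K-x^*\|^2+18\eta^2\Lambda^2$.
\end{proof}

\section{The case of a fixed graph}

On a fixed graph, sums can be computed along a spanning tree, and the smoothing
technique of \cite{Nes05} applies. Nothing here is original, but we need to check
that rounding errors do not by themselves prevent acceleration. We recall a special
case of \cite[Proposition 4]{SLB11}.

\begin{lem}\label{lem:SLB}
Let $\Psi$ be $1$-strongly convex with a $\kappa$-Lipschitz gradient, where
$\kappa>1$, and let $\rho=1-\kappa^{-1/2}$. Let $y_0=x_0$, and for $k\geq1$ let
\[
x_k=y_{k-1}-\tfrac1\kappa\big(\nabla\Psi(y_{k-1})+\xi_k\big),\qquad
y_k=x_k+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(x_k-x_{k-1}).
\]
Then
\[
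\Psi(x_k)-\min\Psi\leq\rho^k\Big(\sqrt{2(\Psi(x_0)-\min\Psi)}
+\sqrt2\sum_{j=1}^k\rho^{-j/2}\|\xi_j\|\Big)^2.
\]
\end{lem}

\begin{prop}\label{prop:fixed}
Suppose Assumption \ref{assu:main} holds and the graph is fixed and undirected,
with diameter at most $D$. For $\eps\in(0,1)$, let $\kappa=1+16(1+\ln n)/\eps$ and
$K=\lceil\sqrt\kappa\ln(32/\eps)\rceil$. If $\delta\leq\sqrt\eps/(160KD\kappa)$,
then a linear algorithm whose messages have one vector and $O(1)$ numbers gives
every node an $\eps$-solution in $O(KD)$ rounds.
\end{prop}

\begin{proof}
Let $d_i$ be the distance to $C_i$. Since $d_i\geq\max\{0,g_i\}$, the point $x^*$
minimizes $\Phi:=\frac12\|\cdot\|^2+\Lambda\max_id_i$. Let
$\tau=\eps\Lambda/(8(1+\ln n))$, and define
\[
\phi_i(x)=\min_y\Big[d_i(y)+\frac{\|x-y\|^2}{2\tau}\Big],\qquad
\Psi(x)=\tfrac12\|x\|^2+\Lambda\tau\ln\sum_{i\in V}e^{\phi_i(x)/\tau}.
\]
The gradient $\nabla\phi_i(x)=(x-P_{C_i}(x))/\max\{\tau,d_i(x)\}$ has norm at most
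$1$ and is $(1/\tau)$-Lipschitz. The map taking $(t_i)_i$ to
$(e^{t_i}/\sum_je^{t_j})_i$ is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. So
$\nabla\Psi$ has Lipschitz constant $1+2\Lambda/\tau=\kappa$. The second term of
$\Psi$ is $\Lambda$-Lipschitz, so the minimizer $\hat x$ of $\Psi$ has
$\|\hat x\|\leq\Lambda$, and $\Psi(0)-\Psi(\hat x)\leq\Lambda^2/2$. We also have
$-\Lambda\tau/2\leq\Psi-\Phi\leq\Lambda\tau\ln n$. Strong convexity of both
functions gives
\[
\|\hat x-x^*\|^2\leq(\Psi-\Phi)(x^*)-(\Psi-\Phi)(\hat x)\leq\eps\Lambda^2/8.
\]

The nodes build a breadth-first tree rooted at node $1$ in $O(D)$ rounds. The root
runs $K$ steps of the iteration in Lemma \ref{lem:SLB} from $x_0=0$. To evaluate
$\nabla\Psi(y)$, it sends $y$ down the tree. Each node evaluates
$e^{\phi_i/\tau}\nabla\phi_i$ and $e^{\phi_i/\tau}$ at its copy of $y$, and both
are summed up the tree. The copies are within $2D\delta\|y\|$ of $y$, and the error
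made in summing the vectors is at most $2D\delta$ times the sum of the scalars. So
the gradient error is at most $2D\delta(\kappa\|y\|+\Lambda)$.

As long as the earlier $x_j$ have norm at most $3\Lambda$, we have
$\|y\|\leq9\Lambda$, and this error is at most $20D\delta\kappa\Lambda$. Lemma
\ref{lem:SLB} then gives, for $k\leq K$,
\[
\|x_k-\hat x\|\leq\sqrt2\Lambda\rho^{k/2}+40KD\delta\kappa\Lambda
\leq\sqrt2\Lambda\rho^{k/2}+\Lambda\sqrt\eps/4.
\]
In particular $\|x_k\|\leq3\Lambda$, which closes the induction, and
$\|x_K-\hat x\|\leq\Lambda\sqrt\eps/2$. Sending $x_K$ down the tree adds an error of
at most $6D\delta\Lambda\leq\Lambda\sqrt\eps/10$. Since $8^{-1/2}+1/2+1/10<1$, every
copy is an $\eps$-solution.
\end{proof}

\section{Proof of the lower bound}

Both of our lower bounds use the following problem.

\begin{example}\label{exa:hard}
Let $m<n$ and $X=\R^m$. Let $g_j(x)=1-x_j$ for $j\leq m$, and let $g_u\equiv-1$ for
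$u>m$. Slater's condition holds, $x^*=\mathbf 1$, and the first $m$ multipliers
equal $1$. So Assumption \ref{assu:main} holds with $\Lambda=m$. Initially
$L_j=\R e_j$ for $j\leq m$, and $L_u=\{0\}$ for $u>m$.
\end{example}

In every $D$ rounds there must be a journey from node $j$ to all other nodes. For
nearly all $j$, we shall route this journey through a message whose $j$th
coordinate is small enough to be rounded to zero. We first show how to do this for
one coordinate out of $q$.

\subsection{Hiding one coordinate}

\begin{defn}\label{def:relay}
(Relay systems) A \emph{relay system} with parameters $(q,h,b)$ has layers
$0,1,\dots,h$ of $q$ vertices each. A \emph{wiring} of layer $t\geq1$ gives each of
its vertices a possibly empty set of inputs from layer $t-1$. Each vertex $k$
carries a subspace $U_k\subset\R^q$. Layer $0$ is $\{1,\dots,q\}$, and its vertex
$j$ carries $\R e_j$. A vertex $k$ of layer $t\geq1$ with input set $Z$ carries a
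subspace
\[
U_k\subset\sum_{l\in Z}U_l,\qquad\dim U_k\leq b,
\]
which is determined, by a fixed but arbitrary rule, from $k$, $Z$ and the wiring of
the layers before $t$. We write $O_k$ for the set of vertices of layer $0$ from
which $k$ can be reached. Note that $U_k\subset\R^{O_k}$.
\end{defn}

\begin{lem}\label{lem:hide}
Let $b,h\geq1$ be integers, let $r\geq2$ be even, and let $q=r^3(32b)^{2h}$. Every
relay system with parameters $(q,h,b)$ has a wiring, a vertex $k$ in layer $h$ and
an index $j\in O_k$ such that
\[
|w_j|\leq(8b/r)^{h/2}\|w\|\quad\text{for all }w\in U_k.
\]
\end{lem}

\begin{rem}
(Idea of the proof) A vertex with $r$ orthogonal inputs must give most of them a
weight of order at most $\sqrt{b/r}$. A tree of such vertices would prove the lemma
with $q=r^h$, which is useless to us. To make the power of $r$ in $q$ independent
of $h$, vertices must share inputs. But then their subspaces may become nearly
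dependent, and a later vertex could recover a small coordinate by taking
differences. We prevent this by grouping the inputs according to a matrix
potential, and by projecting out the directions along which many subspaces line up.
\end{rem}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
We wire the layers in order. For layer $t$, put
\[
N=q/16^t,\qquad a=r(64b^2)^t,\qquad f=(8b/r)^{t/2}.
\]
We shall find a set $\mathcal N$ of $N$ vertices of layer $t$ and a projector $\Pi$
on $\R^q$ with the following properties.
\begin{enumerate}
\item[(a)] Each $k\in\mathcal N$ has an index $j_k\in O_k$ that lies in no $O_l$
with $l\in\mathcal N\setminus\{k\}$.
\item[(b)] $|w_{j_k}|\leq f\|\Pi w\|$ for all $k\in\mathcal N$ and $w\in U_k$.
\item[(c)] If $P_k$ is the projector onto $\Pi U_k$, then
$M:=\sum_{k\in\mathcal N}P_k$ has $\|M\|\leq a$.
\end{enumerate}
For $t=0$, take the whole layer, $j_k=k$, and the identity for $\Pi$. For $t=h$,
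properties (a) and (b) give the lemma. So suppose they hold for some $t<h$. Since
$N=r^2a(1024b^2)^{h-t}$, the number $N$ is a multiple of $16r$, and
\begin{equation}\label{eq:room}
N\geq512r^2ab.
\end{equation}

We choose $N/(4r)$ disjoint groups of $2r$ vertices of $\mathcal N$, one after
another. Each group will produce $r/2$ \emph{selected} vertices in layer $t+1$. For
a selected vertex $u$, let $P_u$ be the projector onto $\Pi U_u$. Let $S$ be the sum
of the $P_u$ over the vertices selected so far, so that $\tr S\leq bN/8$. We shall
check in Step 3 that each group increases $\|S\|_F^2$ by at most $4rab^2$. Hence we
may assume inductively that
\begin{equation}\label{eq:potential}
\|S\|_F^2\leq ab^2N.
\end{equation}

\textbf{Step 1: Choosing a group.} By (c),
$\sum_{k\in\mathcal N}\tr(SP_k)=\tr(SM)\leq abN/8$. So at most $N/4$ vertices
$k\in\mathcal N$ have $\tr(SP_k)>ab/2$. At least $N/2$ vertices of $\mathcal N$ are
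in no earlier group, and at least $N/4$ of these satisfy
\begin{equation}\label{eq:diag}
\tr(SP_k)\leq ab/2.
\end{equation}
Let $\Gamma$ be a uniformly random set of $2r$ of them. Two given distinct vertices
both lie in $\Gamma$ with probability at most $64r^2/N^2$. Moreover,
\begin{align*}
\sum_{k,l\in\mathcal N}\|P_kP_l\|_F^2&=\tr(M^2)\leq abN,\\
\sum_{k,l\in\mathcal N}\|P_kSP_l\|_F^2&=\tr(MSMS)\leq a^2\|S\|_F^2
\overset{\eqref{eq:potential}}{\leq}(ab)^2aN.
\end{align*}
Taking expectations, we can fix $\Gamma$ so that
\begin{equation}\label{eq:offdiag}
\sum_{\substack{k,l\in\Gamma\\k\neq l}}
\Big[\|P_kP_l\|_F^2+\frac{\|P_kSP_l\|_F^2}{(ab)^2}\Big]
\leq\frac{128r^2ab}{N}\overset{\eqref{eq:room}}{\leq}\frac14.
\end{equation}
Let $y=\sum_{k\in\Gamma}y^k$ with $y^k\in\Pi U_k$. Expand $\|y\|^2$ and
$\langle y,Sy\rangle$. By \eqref{eq:offdiag} and the Cauchy--Schwarz inequality, the
terms with $k\neq l$ contribute at most $\frac12\sum_k\|y^k\|^2$ and
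$\frac{ab}2\sum_k\|y^k\|^2$ in absolute value, respectively. Therefore
\begin{align}
\sum_{k\in\Gamma}\|y^k\|^2&\leq2\|y\|^2,\label{eq:riesz}\\
\langle y,Sy\rangle&\overset{\eqref{eq:diag}}{\leq}ab\sum_{k\in\Gamma}\|y^k\|^2
\leq2ab\|y\|^2.\label{eq:cost}
\end{align}
In particular, the components $y^k$ are determined by $y$, and are linear in $y$.

\textbf{Step 2: Wiring the group.} Suppose a vertex $u$ of layer $t+1$ were given
an input set $Z\subset\Gamma$ of size $r$. Take an orthonormal basis
$y_1,\dots,y_{b'}$ of the resulting space $\Pi U_u$, where $b'\leq b$, and let
\[
\alpha(u,Z,k)=\sum_{s=1}^{b'}\|y_s^k\|^2\quad\text{for }k\in Z.
\]
By \eqref{eq:riesz}, these $r$ numbers sum to at most $2b$. So at least half of
them are at most $4b/r$.

Reserve $r+1$ unused vertices of layer $t+1$; over all groups this needs fewer than
$q$ vertices. Order $\Gamma$ uniformly at random. Let $Z_0$ consist of its first
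$r-1$ elements, and pair the other $r+1$ elements, in order, with the reserved
vertices. If $u$ is paired with $i$, give $u$ the input set $Z=Z_0\cup\{i\}$. For a
fixed $u$ and conditionally on $Z$, the element $i$ is uniform in $Z$. So
$\alpha(u,Z,i)\leq4b/r$ with probability at least $1/2$. We fix an order in which
this holds for at least $r/2$ of the reserved vertices, and select exactly $r/2$ of
those.

For a selected $u$ paired with $i$, put $j_u=j_i$. The vertex $i$ is an input of no
other vertex, so property (a) passes to the selected vertices. Write $w\in U_u$ as
$\sum_{k\in Z}w^k$ with $w^k\in U_k$. By (a), only $w^i$ can have a nonzero $j_i$th
coordinate. Also, $\Pi w^i$ is the $i$th component of $\Pi w$. By (b) and the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:shrink}
|w_{j_u}|\leq f\|\Pi w^i\|\leq f\sqrt{\alpha(u,Z,i)}\,\|\Pi w\|
\leq f\sqrt{4b/r}\,\|\Pi w\|.
\end{equation}
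By Definition \ref{def:relay}, the wiring of later groups does not change $U_u$.

\textbf{Step 3: The potential.} Let $B$ be the sum of the $r/2$ new projectors.
Then $\|B\|_F\leq r\sqrt b/2$, and \eqref{eq:cost} gives
$\tr(SB)\leq(r/2)\cdot b\cdot2ab$. Since $a\geq r$,
\[
\|S+B\|_F^2-\|S\|_F^2\leq2rab^2+r^2b/4\leq4rab^2,
\]
as claimed. After the last group, there are $N/8$ selected vertices and
\eqref{eq:potential} holds. The vertices that were never reserved get no inputs.

\textbf{Step 4: Removing the large eigenvalues.} Let $E$ be the span of the
eigenvectors of $S$ with eigenvalue greater than $32ab^2$, and let $Q=P_{E^\perp}$.
Summing over the selected vertices,
\[
\sum_u\tr(P_EP_u)=\tr(P_ES)\leq\frac{\|S\|_F^2}{32ab^2}
\overset{\eqref{eq:potential}}{\leq}\frac N{32}.
\]
So there is a set $\mathcal N'$ of $N/16$ selected vertices with
$\tr(P_EP_u)\leq1/2$. For these,
\begin{equation}\label{eq:keep}
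\|y\|\leq\sqrt2\|Qy\|\quad\text{for all }y\in\Pi U_u.
\end{equation}
Since $E$ lies in the range of $\Pi$, the map $\Pi':=Q\Pi=\Pi-P_E$ is a projector.
Formulas \eqref{eq:shrink} and \eqref{eq:keep} give (b) for $\mathcal N'$ and $\Pi'$,
with $f\sqrt{8b/r}$ in place of $f$. Lastly, let $P_u'$ be the projector onto
$\Pi'U_u$. A unit vector of this space has the form $Qy$ with $y\in\Pi U_u$ and
$\|y\|\leq\sqrt2$. Hence $\|P_u'z\|\leq\sqrt2\|P_uQz\|$ for all $z\in\R^q$, and
\[
\sum_{u\in\mathcal N'}\|P_u'z\|^2\leq2\langle Qz,SQz\rangle\leq64ab^2\|z\|^2.
\]
This is (c) for layer $t+1$, and the induction is complete.
\end{proof}

\subsection{Construction of the graphs}

We keep a set $I\subset\{1,\dots,m\}$ of \emph{released} indices, whose coordinates
we no longer try to hide. We also keep a partition of $V$ into classes $W_0$ and
$W_j$, one for each unreleased $j$, with $j\in W_j$. At the start, $I=\emptyset$ and
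$W_j=\{j\}$. Edges inside a class will cost us nothing, like the free edges of
\cite{DPR13}.

\begin{defn}\label{def:phase}
(Phases) A \emph{phase} consists of $h+3$ rounds with the following undirected
graphs.
\begin{itemize}
\item In round $1$, each class is a clique.
\item In rounds $2,\dots,h+1$, called the \emph{middle rounds}, we may release an
index $j$, which merges $W_j$ into $W_0$. We may also move nodes that began the
phase in $W_0$, other than node $n$, into other classes. For each $j$ that is still
unreleased afterwards, these rounds must contain a journey from node $j$ to an
\emph{end node} $z_j\in W_j$.
\item In round $h+2$, the class $W_0$ and all end nodes form one clique.
\item In round $h+3$, each class is a clique.
\end{itemize}
Rounds $1$, $h+2$ and $h+3$ have no other edges.
\end{defn}

\begin{lem}\label{lem:flood}
Let $D\geq2h+6$, and divide time into periods of $\lfloor D/2\rfloor$ rounds.
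Suppose each of the first $p$ periods is a phase followed by graphs with no edges,
and all later graphs are complete. Then the flooding time is at most $D$.
\end{lem}

\begin{proof}
Any $D$ consecutive rounds contain a whole period, so it suffices to look at one
phase. In round $1$, every node reaches either node $n$ or the node $j$ that names
its class. Node $n$ stays in $W_0$. Node $j$ either joins $W_0$ or reaches $z_j$. So
every node has reached the whole clique by the end of round $h+2$. This clique meets
every class, and round $h+3$ completes the journeys.
\end{proof}

Lemma \ref{lem:hide} does not let us choose which of the $q$ coordinates is hidden,
and the other $q-1$ have to be released. The next proof uses the same $q-1$
coordinates to hide many others. The symmetry argument for this, like the one in
Step 2 above, is of the kind behind the sampling lemma of \cite{GW01}.

\begin{thm}\label{thm:lower}
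Let $b,h\geq1$ and $m\geq4$ be integers, let $r\geq2$ be even, and let
$q=r^3(32b)^{2h}$. Suppose
\[
n\geq m^2,\qquad D\geq2h+6,\qquad\delta\geq(8b/r)^{h/2}.
\]
For every linear algorithm with $b$ vectors per message applied to Example
\ref{exa:hard}, there are a sequence of undirected graphs with flooding time at
most $D$ and errors of level $\delta$ such that every estimate $x$ in the first
\[
\Big\lfloor\frac D2\Big\rfloor\Big\lfloor\frac m{4q^2\ln m}\Big\rfloor
\]
rounds satisfies $\|x-x^*\|^2\geq\Lambda^2/(2m)$.
\end{thm}

\begin{proof}
We construct $p=\lfloor m/(4q^2\ln m)\rfloor$ phases and apply Lemma
\ref{lem:flood}. Each phase will release at most $q^2\ln m$ indices, remove at most
$mhq$ nodes from $W_0$, and preserve the property
\begin{equation}\label{eq:invariant}
L_u\subset\R^I\text{ for }u\in W_0,\qquad
L_u\subset\R^{I\cup\{j\}}\text{ for }u\in W_j,
\end{equation}
which holds at the start. Since $h\leq q$, we have $pmhq\leq m^2/4\leq n-m-1$. So
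$W_0\setminus\{n\}$ has at least $mhq$ nodes when each phase begins. All vectors are
delivered exactly, except in round $h+2$ of a phase. Rounds $1$ and $h+3$ clearly
preserve \eqref{eq:invariant}.

\textbf{Step 1: Relay systems in the network.} After round $1$, choose $m$ disjoint
\emph{banks} of $hq$ nodes in $W_0\setminus\{n\}$, and split each into layers
$1,\dots,h$ of $q$ nodes. A bank $\beta$ and a set $Z$ of $q$ unreleased indices
define a relay system in $\R^Z$ as follows. Layer $0$ consists of the nodes
$j\in Z$. A node of layer $t\geq1$ is isolated in rounds $2,\dots,t$, and is adjacent
exactly to its inputs in round $t+1$. Its subspace is the projection onto $\R^Z$ of
the span of the vectors that it broadcasts in round $t+2$.

We check Definition \ref{def:relay}. By \eqref{eq:invariant}, the vectors sent by
node $j\in Z$ in round $2$ project into $\R e_j$, and everything that a node of the
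bank held beforehand projects to $0$. So each subspace lies in the sum of the input
subspaces, and its dimension is at most $b$. A message is composed before anything
is received in its round. By induction on $t$, the message of a node of layer $t$ in
round $t+2$ is therefore determined by its input set and the wiring of the earlier
layers of its own bank. In particular, systems on different banks can run at the
same time without affecting each other, even if they share nodes of layer $0$.

For each pair $(Z,\beta)$, fix a wiring, a node of layer $h$ and an index
$j(Z,\beta)\in Z$ as given by Lemma \ref{lem:hide}.

\textbf{Step 2: Sharing the released indices.} Call all unreleased indices
\emph{pending}. Suppose $m'\geq q$ indices are pending. Order them uniformly at
random, let $Y$ consist of the first $q-1$, and pair the others, in order, with fixed
distinct unused banks. Say that $i$ is \emph{served} by its bank $\beta$ if
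$j(Y\cup\{i\},\beta)=i$. For a fixed bank and conditionally on $Y\cup\{i\}$, the
index $i$ is uniform in this set, so it is served with probability $1/q$. Fix an
order that serves at least $(m'-q+1)/q$ indices. Mark $Y$ for release, and mark as
used the banks that serve an index. The indices of $Y$ and the served indices are no
longer pending. At most $(1-1/q)m'$ indices remain pending, and there are at least as
many unused banks as pending indices.

Repeat this until fewer than $q$ indices are pending, which takes at most $q\ln m$
repetitions. Mark the remaining pending indices for release too. The number of
marked indices is at most $(q-1)q\ln m+q\leq q^2\ln m$.

\textbf{Step 3: Completing the phase.} In the middle rounds, we run the chosen
systems of all served indices together, each with its wiring from Step 1. We release
the marked indices, and move the bank serving $i$ into $W_i$. A node of this bank
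receives only vectors in $\R^{I\cup\{i\}}$, for the enlarged set $I$. A node of layer
$0$ hears only nodes of layer $1$ in round $2$, and their messages in that round lie
in $\R^I$. So \eqref{eq:invariant} is preserved.

Let $z_i$ be the node of layer $h$ fixed for the system serving $i$. By Lemma
\ref{lem:hide}, the middle rounds contain a journey from $i$ to $z_i$, and each
vector $w$ that $z_i$ broadcasts in round $h+2$ has $|w_i|\leq\delta\|w\|$. We
deliver $w-w_ie_i$ in its place. All vectors delivered in round $h+2$ now lie in
$\R^I$, so \eqref{eq:invariant} is preserved again.

After $p$ phases, $|I|\leq m/4$. The spaces $L_u$ only grow, so by
\eqref{eq:invariant} every estimate $x$ in the first $p$ periods has at most
$m/4+1\leq m/2$ nonzero coordinates. Hence
$\|x-\mathbf 1\|^2\geq m/2=\Lambda^2/(2m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $D\delta\leq\eps^3$. For (1), apply Proposition \ref{prop:haug} with
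$K=\lceil400/\eps\rceil$, noting that $K^2D\delta\leq1$ for small $\eps$. For (2),
apply Proposition \ref{prop:fixed}. Its condition on $\delta$ holds for small $\eps$
because $K\kappa/\sqrt\eps=O(\eps^{-2}\log^{5/2}(1/\eps))$.

For (3), let $m=\lfloor1/(3\eps)\rfloor$, $h=\lceil14A/\gamma\rceil$ and $D_0=2h+6$,
and let $r$ be the least even integer with $r\geq8b\eps^{-\gamma/7}$. Then
$n\geq m^2$, $1/(2m)>\eps$ and $(8b/r)^{h/2}\leq\eps^A$. Since $b$ and $h$ are fixed,
$q^2=O(\eps^{-6\gamma/7})$. So the number of rounds in Theorem \ref{thm:lower}
exceeds $D\eps^{-1+\gamma}$ when $\eps$ is small.
\end{proof}

\begin{rem}
(Smaller errors) The only errors used above replace one very small coordinate by
zero, and they can be smaller than every power of $\eps$. Fix $b$, and take
$h=\lceil\sqrt{\log_2(1/\delta)}\rceil$ and $r=8b\cdot4^h$, so that $q=2^{O(h)}$. If
$n\geq\eps^{-2}$, $D\geq2h+6$ and $\log(1/\delta)=o(\log^2(1/\eps))$, then Theorem
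\ref{thm:lower} still gives $D\eps^{-1+o(1)}$ rounds.
\end{rem}

\section{The case of exact outer approximations}\label{sec:cone}

In this section, $\delta=0$. We look at algorithms that aggregate cuts but never
subtract them.

\begin{defn}
A linear algorithm is an \emph{outer approximation algorithm} if the estimate of
each node $u$ and the vectors it sends lie in the convex cone $L_u^+$ generated by
the vectors it has received, the negatives of the subgradients of $g_u$, and the
inward normals of $C_u$.
\end{defn}

Think of each vector as the inward normal of a halfspace containing $\bigcap_iC_i$.
By the Farkas lemma, a halfspace implied by finitely many such halfspaces has its
inward normal in the cone they generate. The projection of $\bar x=0$ onto their
intersection lies in that cone too. So the definition covers Algorithm
\ref{alg:haug}, and any deterministic form of cutting-plane consensus for
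\eqref{eq:primal} that sends at most $b$ cuts or aggregates of cuts at a time.

\begin{thm}\label{thm:cone}
Let $m\geq4$, $h=\lceil2\log_2m\rceil$, $n\geq m^2$, $D\geq2h+6$ and $\delta=0$. For
every outer approximation algorithm with $b$ vectors per message applied to Example
\ref{exa:hard}, there is a sequence of undirected graphs with flooding time at most
$D$ such that every estimate $x$ in the first
$\lfloor D/2\rfloor\lfloor m/(8bh)\rfloor$ rounds satisfies
$\|x-x^*\|^2>\Lambda^2/(16m)$.
\end{thm}

\begin{proof}
All vectors that occur are nonnegative. Write $|w|=\sum_iw_i$, and define the convex
cone
\[
\mathcal K(I,\eta)=\Big\{w\in\R^m:w\geq0,\ \sum_{i\notin I}w_i\leq\eta|w|\Big\},
\]
which grows with $I$ and $\eta$ and contains $e_i$ for $i\in I$. We construct
$p=\lfloor m/(8bh)\rfloor$ phases and apply Lemma \ref{lem:flood}. Starting from
$\eta=0$, each phase will release at most $2bh$ indices, use at most $mh$ nodes of
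$W_0$, increase $\eta$ by $1/m$, and preserve
\begin{equation}\label{eq:cone-inv}
L_u^+\subset\mathcal K(I,\eta)\text{ for }u\in W_0,\qquad
L_u^+\subset\mathcal K(I,\eta)+\R_+e_j\text{ for }u\in W_j.
\end{equation}
Since $pmh\leq n-m-1$, we can reserve $mh$ nodes of $W_0\setminus\{n\}$ when each
phase begins. They stay isolated in the middle rounds until they are used.

Before each middle round, every unreleased $j$ has a \emph{carrier} in $W_j$ and a
number $f_j\geq0$, such that each vector $w$ in the next message of the carrier can
be written as
\begin{equation}\label{eq:share}
w=y+\lambda e_j\quad\text{with }y\in\mathcal K(I,\eta)
\text{ and }0\leq\lambda\leq f_j|w|.
\end{equation}
Nonnegative combinations of these vectors have the same form. At first, the carrier
is node $j$ and $f_j=1$. We show how to halve $\sigma:=\sum_{j\notin I}f_j$ in one
round.

Suppose an unused reserved node $u$ were to hear the carriers of a set $Z$ of
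indices. Each nonzero vector $w$ of its next message would be $y+\sum_{i\in Z}w^i$,
where $y\in\mathcal K(I,\eta)$ and $w^i$ is a nonnegative combination of the vectors
from the carrier of $i$. Fix such decompositions, and let
$\alpha(u,Z,i)=\sum_w|w^i|/|w|$, where the sum is over these vectors $w$. Let
$\bar\alpha(Z,i)$ be the average over the unused reserved nodes $u$. Then
\begin{equation}\label{eq:budget}
\sum_{i\in Z}\bar\alpha(Z,i)\leq b.
\end{equation}

If $\sigma>0$, draw $i_0,\dots,i_{2b-1}$ independently with probabilities
$f_j/\sigma$, and let $Y=\{i_1,\dots,i_{2b-1}\}$. If $\sigma=0$, let $Y=\emptyset$.
Release $Y$. Assign distinct unused reserved nodes $u_j$ to the remaining indices $j$
uniformly at random. Join $u_j$ to the carriers of $Y\cup\{j\}$, move it into $W_j$,
and make it the new carrier of $j$. The old carriers hear only vectors of
$\mathcal K(I,\eta)$, and the indices of $Y$ are now released, so
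\eqref{eq:cone-inv} is preserved. The new carrier satisfies \eqref{eq:share} with
$f_j'=f_j\alpha(u_j,Y\cup\{j\},j)$. Let $\sigma'$ be the sum of the $f_j'$. If
$\sigma=0$, then $\sigma'=0$. Otherwise, let $Z=Y\cup\{i_0\}$, and let $\chi_s$ be
$1$ if $i_s$ occurs only once among the $2b$ draws and $0$ if not. The draws are
exchangeable, so
\[
\E\,\sigma'=\sigma\,\E\big[\chi_0\bar\alpha(Z,i_0)\big]
=\frac\sigma{2b}\,\E\sum_{s=0}^{2b-1}\chi_s\bar\alpha(Z,i_s)
\overset{\eqref{eq:budget}}{\leq}\frac\sigma2.
\]
We fix an outcome with $\sigma'\leq\sigma/2$.

After the $h$ middle rounds, $\sigma\leq m2^{-h}\leq1/m$. Take the last carriers as
the end nodes. By \eqref{eq:share}, all vectors delivered in round $h+2$ lie in
$\mathcal K(I,\eta+1/m)$. Rounds $1$ and $h+3$ preserve \eqref{eq:cone-inv}, so the
phase is as claimed.

After $p$ phases, $|I|\leq m/4$ and $\eta\leq1/8$. By \eqref{eq:cone-inv}, each
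estimate $x$ in the first $p$ periods has a set of at least $m/2$ coordinates whose
sum is at most $|x|/8$. Suppose $\|x-\mathbf 1\|^2\leq m/16$. Then
$\sum_i|x_i-1|\leq m/4$. So those coordinates sum to at least $m/4$, while
$|x|/8\leq5m/32$, a contradiction. Hence $\|x-x^*\|^2>m/16=\Lambda^2/(16m)$.
\end{proof}

Take $m=\lfloor1/(16\eps)\rfloor$, with $b$ fixed and $\eps$ small. For
$n\geq\eps^{-2}$ and $D\geq4\log_2(1/\eps)$, every outer approximation algorithm then
needs $\Omega(D/(\eps\log(1/\eps)))$ rounds in the worst case. By Proposition
\ref{prop:haug}, Algorithm \ref{alg:haug} is optimal in this class and range up to a
factor $O(\log(1/\eps))$.

\end{document}
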